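# How Accurate Must the Average Temperature Be? The Stability Tolerance of Lossless Combined Power and Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Lestas showed that a power network coupled to a heating network by a heat pump is locally stable, and shares power optimally, when the heat sources are driven by the volume-weighted average temperature. We ask how accurate the weights must be. We work in their model, with one lossless heating system, constant flows and loads, and either heat pump mode. Weight errors leave the equilibrium power sharing unchanged, but they can destroy stability. Consider all heating networks of a given volume whose loops contain at most $\ell$ compartments and whose paths contain at most $d$, with $\ell\ge6$ even and $d\ge\ell$. For a fixed number of sources, the largest relative weight error that preserves local exponential stability in all of them is asymptotic to
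$$\frac{\pi^2}{2\gamma\sqrt{\ell^2+\pi^2d}}\qquad\text{as } d\to\infty,$$
where $\gamma\ge1$ is a peak gain of the nominal design. The proof rests on a maximum-norm resolvent bound for Markov generators that is sharp up to an additive constant. If the sources discharge into a mixing tank holding a fraction $\beta$ of the water, a tolerance of order $\beta^2/\gamma$ holds for every network size. On a uniform loop with adjacent sources, independent weight errors of any fixed size cause instability with probability tending to one as the number of compartments grows.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $V_k$, $\mathcal V$ | Volume of compartment $k$, total volume |
| $q_{kl}$, $q_k$ | Flow from $k$ to $l$, total flow through $k$ |
| $T_k$, $h_k$ | Temperature deviation and heat injection at $k$ |
| $\bar T$, $\hat T$ | Exact and implemented average temperature |
| $\delta_k$ | Relative error in the weight of $k$ |
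| $\mathcal J$, $g$ | Set and number of edges controlled by $\hat T$ |
| $\ell$, $d$ | Bounds on the lengths of loops and paths |
| $\omega_j$, $\eta_{jk}$ | Bus frequency deviation, bus angle difference |

## I. Introduction

### A. Background and motivation

Generators share a load optimally because they all respond to the same frequency. Temperatures in a heating network do not synchronize, so heat sources lack such a signal. Qin and Lestas [1] supplied one, the average of all temperatures weighted by volume. This average is proportional to the stored heat. Its derivative depends only on the power imbalance, so the pipes drop out of the feedback loop and stability holds for every topology.

The cancellation requires exact weights. An implementation uses estimated volumes and may lose some thermometers. The sources then still receive a common signal, and the steady-state powers reveal no error. However, temperature waves travelling around the network become visible to the controllers, which can reinforce them. This paper determines how large the errors may be before that causes instability.

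### B. Literature survey

The thermal model and its passivity properties come from [2], and an electro-thermal version appears in [3]. Feedback of total mass in compartmental systems was studied earlier by Bastin and Praly [4]. Since [1], Yi and Lestas [5], [6] have designed regulators for heating systems that support frequency control. The scheme in [6] regulates a temperature sum with arbitrary positive weights, using full state feedback computed from matrix inequalities for a given network model. Passivity with transport delays is treated in [7]. To our knowledge, the tolerance of the scheme in [1] to its weights has not been studied.

The transport dynamics are those of a Markov generator. Dmitriev and Dynkin [8] located the eigenvalues of such matrices by viewing eigenvector entries as points of a polygon. Kellogg and Stephens [9] replaced the dimension by the length $\ell$ of the longest cycle, which gives $|\operatorname{Im}\lambda|\le\cot(\pi/\ell)|\operatorname{Re}\lambda|$. Refinements use an isoperimetric inequality [10] and winding numbers of eigenvectors around cycles [11]. We borrow the planar viewpoint and the use of winding numbers from these works.

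Our problem requires the forced response at a single compartment, which eigenvalue bounds do not determine. The quadratic inequality in [10] gives a resolvent bound of order $\ell$ in the volume-weighted Euclidean norm. Passing to compartment $j$ costs a factor $\sqrt{\mathcal V/V_j}$. This certifies a tolerance of order $\ell^{-3/2}$ on a uniform loop, and no uniform tolerance when source volumes are small. The resolvent estimates in [12] are expressed through the spectrum and the degree of the minimal polynomial. Our bound involves only $\ell$ and $d$.

### C. Contributions

All results concern local stability with one lossless heating system and constant flows and loads.

We first give an explicit tolerance valid for every topology, and show that it is asymptotically exact, including its constant, for every design (Theorem 3). The reduction to a gain condition is the usual small-gain and phase-alignment argument [13]. The new part is the evaluation of the network gain (Theorem 5) and the construction of networks that attain it.

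We then show that a mixing tank gives a tolerance independent of network size, with the optimal exponent in the tank fraction (Theorem 8). Finally, we show that on long uniform loops the errors need not be adversarial (Proposition 10).

Sections II and III describe the model, and Sections IV and V state the main results. Section VI treats general dynamics, Section VII gives case studies, and Section VIII concludes. The main proofs are in the Appendix.

## II. Preliminaries

The heating network is a strongly connected directed graph. Its nodes and edges are both well-mixed volumes, which we call *compartments*. If edge $j$ carries flow $q_j>0$ from node $k$ to node $l$, we set $q_{kj}=q_{jl}=q_j$. All other $q_{kl}$ are zero. Mass is conserved, so $\sum_lq_{kl}=\sum_lq_{lk}=q_k$.

Compartment $l$ is a *successor* of $k$ if $q_{kl}>0$. A *loop* or *path* is a simple directed cycle or path for this relation, and its length is its number of compartments. Nodes and edges alternate, so loops have even length. We write
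$$R=R(\ell,d):=\frac{2}{\pi^2}\sqrt{\ell^2+\pi^2d}. \tag{1}$$
The imaginary unit is $\mathrm i$, the vector of ones is $\mathbf 1$, and $e_k$ is a coordinate vector.

## III. Model Formulation

The model is that of [1], except for the weights in (5).

### A. Electric power system

The power network is connected, with susceptances $B_{jk}$, and each $\eta_{jk}$ is a difference of bus angles. With $M_j\ge0$, $D_j>0$ and constant loads $p_j^L$,
$$M_j\dot\omega_j=p_j^G-p_j^L-p_j^P-D_j\omega_j-\sum_kB_{jk}\sin\eta_{jk},\qquad \dot\eta_{jk}=\omega_j-\omega_k. \tag{2}$$
Generation $p_j^G$ and heat pump consumption $p_j^P$ are zero at buses without these devices.

### B. Heating system

The temperatures obey $V_k\dot T_k=\sum_lq_{lk}T_l-q_kT_k+h_k$ with $V_k>0$. In matrix form,
$$V\dot T=-A_hT+h. \tag{3}$$
The vector $h$ contains the outputs of at least one conventional source, the output of one heat pump, and constant loads, all on distinct edges. We have $A_h\mathbf 1=0$ and $\mathbf 1^TA_h=0$. By the Perron–Frobenius theorem, $-V^{-1}A_h$ has a simple zero eigenvalue, and its other eigenvalues have negative real part.

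### C. Generation control

Generators and conventional heat sources follow
$$\tau_{e,j}\dot p_j^G=-p_j^G-\omega_j/Q_{e,j},\qquad \tau_{h,j}\dot h_j=-h_j-\hat T/Q_{h,j}, \tag{4}$$
with positive time constants and cost coefficients. The implemented average is
$$\hat T=\frac1{\mathcal V}\sum_k(1+\delta_k)V_kT_k,\qquad \sum_kV_k\delta_k=0. \tag{5}$$
The constraint says that the weights sum to one. A real vector $\delta$ satisfying it is called an *error*. For $\delta=0$ we recover the exact average $\bar T$.

### D. Heat pump

The pump at bus $P$ consumes power $p^P$ and injects heat $C_op^P$, where $C_o>0$. It operates in one of two modes.

- **Mode 1 (frequency-dependent load):** $p^P=a_1\omega_P$, with $a_1>0$.
- **Mode 2 (converter-linked load):** $P$ is an additional bus, with $\omega_P=m\hat T$, $m>0$, and $p^P=\sum_jB_{jP}\sin\eta_{jP}$.

The set $\mathcal J$ of *controlled edges* consists of the conventional sources and, in Mode 2, the pump. Let $g=|\mathcal J|$.

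## IV. Stability Under Weight Errors

### A. Equilibria and power sharing

For $\delta=0$, summing (3) gives $\mathcal V\dot{\bar T}=\mathbf 1^Th$. This equation, together with (2), (4) and the pump, forms the *reduced system*.

**Assumption 1.** The reduced system has an equilibrium with $|\eta^*_{jk}|<\pi/2$ on every line.

We call the reduced system with this equilibrium a *design*. A *layout* is a choice of heating graph, flows, volumes and device locations with the total volume and total heat load of the design.

**Proposition 2 (Power sharing).** *Under Assumption 1, the linearized reduced system is asymptotically stable. For every layout and error, the full system has a corresponding equilibrium with the same frequency, angles and powers.*

The first statement is a linearized form of the stability theorem in [1]. The second shows that the optimal sharing established there is unaffected by $\delta$. From now on, stability refers to this equilibrium.

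### B. The tolerance

Let $K_j(s)$ be the linearized transfer function from $-\hat T$ to $h_j$. For a conventional source, $K_j=1/[Q_{h,j}(1+\tau_{h,j}s)]$. For the pump in Mode 2, $K_j$ contains the whole power network. Define
$$S_j(s)=\frac{K_j(s)}{\mathcal Vs+\sum_{k\in\mathcal J}K_k(s)},\qquad \gamma=\sup_{\nu>0}\sum_{j\in\mathcal J}|S_j(\mathrm i\nu)|. \tag{6}$$
In the reduced system, $S_j$ maps the heat load to $h_j$. It is therefore stable and strictly proper, and the heat balance gives $\sum_jS_j(0)=1$. Hence $1\le\gamma<\infty$, and $\gamma$ does not depend on the layout.

Let $\mathcal L(\ell,d)$ be the set of layouts whose loops have length at most $\ell$ and whose paths have length at most $d$. The *tolerance* $\epsilon^*(\ell,d)$ is the supremum of the $\epsilon$ such that the equilibrium is locally exponentially stable for all these layouts and all errors with $\|\delta\|_\infty\le\epsilon$.

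**Theorem 3 (Tolerance).** *Consider any design satisfying Assumption 1, in either mode.*

*(i) For every layout in $\mathcal L(\ell,d)$, the equilibrium is locally exponentially stable if $\gamma(R+3)\|\delta\|_\infty<1$.*

*(ii) There is a constant $C_g$, depending only on $g$, with the following property. Let $\ell\ge6$ be even, $d\ge\ell$, $R>C_g$, and $\gamma(R-C_g)\epsilon>1$. Then some layout in $\mathcal L(\ell,d)$ and some error with $\|\delta\|_\infty\le\epsilon$ give the linearization an eigenvalue with positive real part. For $d=\ell$, the layout is a single loop of equal compartments.*

*Under the conditions on $\ell$ and $d$ in (ii), it follows that*
$$\frac1{\gamma(R+3)}\le\epsilon^*(\ell,d)\le\frac1{\gamma(R-C_g)}. \tag{7}$$

The proof separates the design from the layout. Let $u(s)=s(sV+A_h^T)^{-1}V\delta$, so that
$$\sum_lq_{kl}(u_l-u_k)=sV_k(u_k-\delta_k). \tag{8}$$
The singularity at $s=0$ is removable, and $u$ is analytic and bounded on $\operatorname{Re}s\ge0$.

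**Lemma 4.** *Under Assumption 1, the eigenvalues of the linearized full system in $\operatorname{Re}s\ge0$ are exactly the zeros there of $1+\sum_{j\in\mathcal J}S_j(s)u_j(s)$.*

**Theorem 5 (Network gain).** *For every layout in $\mathcal L(\ell,d)$ and every real vector $\delta$,*
$$\|u(s)\|_\infty\le(R+3)\|\delta\|_\infty,\qquad \operatorname{Re}s\ge0. \tag{9}$$
*For even $\ell\ge6$ and $d\ge\ell$, the best constant differs from $R$ by at most an absolute constant.*

The proof of (9) does not use the alternation of nodes and edges. It therefore bounds $s(sI-\mathcal Q)^{-1}$ on real vectors for any finite irreducible Markov generator $\mathcal Q$.

**Remark 6 (Size and topology).** Among layouts with at most $n$ compartments, $n$ even, the tolerance is $\frac{\pi^2}{2\gamma n}(1+O(1/n))$. If all loops pass through one node, as in a radial network with a single plant, removing that node leaves an acyclic graph. Every path in that graph extends to a loop, so we may take $d=2\ell$. The tolerance of this class is then $\frac{\pi^2}{2\gamma\ell}(1+O(1/\ell))$, however many consumers are connected.

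**Remark 7 (The two modes).** In Mode 1 the instability stays in the heating system. In Mode 2 it reaches the power network through $\omega_P=m\hat T$. Indeed, $\hat T$ cannot vanish on a growing mode, since neither the unforced devices nor the pipes have one.

## V. A Tolerance Independent of Network Size

The tolerance in (7) vanishes for long loops because they barely damp temperature waves. One large mixed volume restores the damping.

**Theorem 8 (Mixing tank).** *Let Assumption 1 hold, and suppose that every controlled edge discharges into a node of volume at least $\beta\mathcal V$. For any topology and flows, the equilibrium is locally exponentially stable if*
$$\|\delta\|_\infty<\frac{\beta^2}{\gamma\sqrt{1+\beta^4}}. \tag{10}$$
*The exponent is optimal. For $g=1$ and $\beta\to0$, there are such layouts that are destabilized by errors of size at most $(\pi^2/2+o(1))\beta^2/\gamma$.*

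For example, when $\gamma=1$, a common tank holding 30% of the water permits errors of 8.9%.

## VI. General Dynamics

Replace (4) by any finite-dimensional, continuously differentiable dynamics whose only thermal input is $\hat T$. These may include filters and integrators, and need not be passive.

**Corollary 9.** *If the resulting reduced system has an equilibrium with an asymptotically stable linearization, then Theorems 3 and 8 hold with $\gamma$ given by (6).*

This follows because the proofs use the form of (4) only to establish that hypothesis. The heat balance still forces $\gamma\ge1$. Thus, for $\ell$ and $d$ as in Theorem 3(ii), no such controller has a tolerance above $1/(R-C_g)$ on $\mathcal L(\ell,d)$.

## VII. Case Studies

Both studies are analytical. Consider a single loop of $\ell$ equal compartments, numbered modulo $\ell$ in the direction of the flow $q$, with circulation time $t_c=\mathcal V/q$. Put $\zeta=st_c$ and $w=(1+\zeta/\ell)^{-1}$. Solving (8) gives
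$$u_j=\frac{\zeta\,Y_j(\zeta)}{1-w^\ell},\qquad Y_j(\zeta)=\frac1\ell\sum_{k=0}^{\ell-1}\delta_{j+k}w^{k+1}. \tag{11}$$

### A. Case study 1: Supply and return weighted differently

Take Mode 1 with one conventional source at compartment $0$, and $\ell\ge6$. Let $\delta_k=-\epsilon$ for $0\le k<\ell/2$ and $\delta_k=\epsilon$ otherwise, where $0<\epsilon<1$. Then
$$u_0=-\epsilon\,\frac{1-w^{\ell/2}}{1+w^{\ell/2}}.$$
Hence $1+u_0$ vanishes at $1+\zeta/\ell=\left(\frac{1+\epsilon}{1-\epsilon}\right)^{2/\ell}e^{2\pi\mathrm i/\ell}$. This zero has positive real part when
$$\frac{1+\epsilon}{1-\epsilon}>\sec^{\ell/2}\frac{2\pi}{\ell}, \tag{12}$$
an inequality of the secant type familiar from cyclic feedback systems [14]. As $t_c\to\infty$, $S_0(\zeta/t_c)\to1$ locally uniformly. By Hurwitz's theorem and Lemma 4, (12) implies instability at all sufficiently low flows, for every tuning.

With one source, $\gamma=1$ exactly when $\mathcal VQ_h\ge2\tau_h$. In that case Theorem 3(i) and (12) give the following bounds.

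| $\ell=d$ | Tolerance at least | Tolerance at most |
|---|---|---|
| 20 | 12.5% | 24.6% |
| 100 | 4.12% | 4.94% |
| 1000 | 0.483% | 0.494% |

### B. Case study 2: Missing thermometers and random errors

**Proposition 10.** *Fix a design satisfying Assumption 1, in either mode, and fix $t_c$. Place the controlled edges at compartments $0,2,\dots,2g-2$ of the uniform loop, and let $S=\sum_jS_j$.*

*(i) Omit four consecutive compartments, starting at $\lfloor\ell/4\rfloor$, and average the others equally. If $\operatorname{Re}S(2\pi\mathrm i/t_c)>\pi/4$, the equilibrium is unstable for all large $\ell$.*

*(ii) Let the weights be proportional to independent samples from a fixed, bounded, nondegenerate distribution on $(0,\infty)$. Then the probability of instability tends to one as $\ell\to\infty$.*

Since $S(0)=1$, the condition in (i) holds at all sufficiently low flows. Part (ii) holds at every flow.

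## VIII. Conclusion

Any weighted average gives the optimal equilibrium of [1]. Stability across all layouts requires the weights to match the volumes to a relative accuracy of asymptotically $1/(\gamma R)$. Filtering the signal cannot improve on $1/R$ asymptotically, whereas a mixing tank removes the dependence on network size.

These are worst-case statements over layouts, including flows. In particular, the examples that attain the $\sqrt d$ term use flows of very different magnitudes. Heat losses and temperature-dependent loads add damping to the temperature waves and lie outside the model studied here.

## IX. Appendix

### A. Proofs of Proposition 2 and Lemma 4

For the linearized reduced system, take quadratic versions of the storage functions of [1], with all variables denoting deviations from equilibrium:
$$2W_e=\sum M_j\omega_j^2+\sum_{\text{lines}}B_{jk}\cos(\eta_{jk}^*)\,\eta_{jk}^2+\sum\tau_{e,j}Q_{e,j}(p_j^G)^2,$$
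$$2W_h=\mathcal V\bar T^2+\sum\tau_{h,j}Q_{h,j}h_j^2 .$$
The last sum runs over the conventional sources. Then
$$\dot W_e=-\sum D_j\omega_j^2-\sum Q_{e,j}(p_j^G)^2-\omega_Pp^P,\qquad \dot W_h=-\sum Q_{h,j}h_j^2+C_o\bar Tp^P .$$

In Mode 2 the pump terms cancel in the derivative of $W_e+(m/C_o)W_h$. If this derivative vanishes along a trajectory, the bus frequencies in (2), the generation and the conventional heat outputs all vanish. Then (4) gives $\bar T=0$, and the heat balance gives $p^P=0$. All net line flows vanish, so $\eta=0$ by connectivity. LaSalle's theorem gives asymptotic stability. In Mode 1 the system is block triangular, and the same argument applies to each diagonal block.

At the reduced equilibrium $\mathbf 1^Th^*=0$, so $A_hT^*=h^*$ determines $T^*$ up to a multiple of $\mathbf 1$. Exactly one choice gives $\hat T^*$ the value that $\bar T$ has in the reduced equilibrium. This proves Proposition 2.

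The transfer function of (3) and (5) from $h_j$ to $\hat T$ is $(1+u_j(s))/(\mathcal Vs)$. Let $F$ be the linearized state matrix of the power network and the controllers, with $\hat T$ as input. The closed-loop characteristic polynomial is
$$\det(sI-F)\det(sI+V^{-1}A_h)\Big(1+\sum_jK_j\frac{1+u_j}{\mathcal Vs}\Big)=\chi_0(s)\,\frac{\det(sI+V^{-1}A_h)}{s}\,\Big(1+\sum_jS_ju_j\Big),$$
where $\chi_0=\det(sI-F)\,(s+\sum_jK_j/\mathcal V)$ is the characteristic polynomial of the reduced system. The first two factors on the right are polynomials without zeros in $\operatorname{Re}s\ge0$. This proves Lemma 4. ∎

### B. Proofs of the bound (9) and Theorem 3(i)

Normalize $\|\delta\|_\infty\le1$ and put $c=2/\pi$. By conjugation and the maximum principle, it suffices to take $s=\mathrm i\nu$ with $\nu>0$. We construct a walk along the flow on which a modified modulus of $u_k$ decreases only slowly, and which cannot close while that modulus is large.

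*Step 1: Coordinates.* Let $\sigma(\theta)=(-1)^{\lfloor\theta/\pi\rfloor}$. Every $z\in\mathbb C\setminus[-1,1]$ has a unique representation
$$z=\sigma(\theta)+re^{\mathrm i\theta},\qquad r>0,\quad\theta\in\mathbb R/2\pi\mathbb Z .$$
Define
$$\rho(z)=r+2\lfloor\theta/\pi\rfloor-c\theta .$$
This is independent of the representative of $\theta$, and $\rho\le r$.

For $\theta\in[0,\pi)$ we have $|z|^2=(r+\cos\theta)^2+\sin^2\theta$ and
$$-1\le r+\cos\theta=\rho+c\theta+\cos\theta\le\rho+1.22 .$$
Since $\rho(-z)=\rho(z)$, it follows for every $x\ge0$ that
$$\rho(z)\le x\ \Longrightarrow\ |z|^2\le(x+1.22)^2+1. \tag{13}$$
Write $\rho_k=\rho(u_k)$ whenever $u_k\notin[-1,1]$.

*Step 2: One move.* Suppose $\rho_k>2$, and write $u_k=\sigma+re^{\mathrm i\theta}$. Then $u_k\ne\delta_k$ and
$$\operatorname{Re}\big[e^{-\mathrm i\theta}\,\mathrm i(u_k-\delta_k)\big]=(\sigma-\delta_k)\sin\theta\ge0 .$$
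By (8), some successor $l$ has $u_l\ne u_k$ and $\operatorname{Re}[e^{-\mathrm i\theta}(u_l-u_k)]\ge0$. We call $k\to l$ a *move*.

We have $|u_l|\ge r-1>1$, so we can write $u_l=\sigma'+r'e^{\mathrm i(\theta+\phi)}$ with $\phi\in(-\pi,\pi]$ and $\sigma'=\sigma(\theta+\phi)$. The choice of $l$ gives
$$r'\cos\phi\ge r+(\sigma-\sigma')\cos\theta>0. \tag{14}$$
Thus $|\phi|<\pi/2$, and $b:=\lfloor(\theta+\phi)/\pi\rfloor-\lfloor\theta/\pi\rfloor$ lies in $\{-1,0,1\}$. Put
$$\Delta:=r'-r+2b=\rho_l-\rho_k+c\phi .$$
We claim that
$$\Delta>0,\qquad\text{and}\qquad \Delta\ge\rho_l(1-\cos\phi)\ \text{ if }\phi>0. \tag{15}$$

If $b\ge0$, then (14) gives $r'\cos\phi\ge r-2b$, so $\Delta\ge r'(1-\cos\phi)$. This is positive unless $\phi=0$. In that case $\Delta=r'-r>0$, because $u_l\ne u_k$.

If $b=-1$, then $\phi<0$, $\sigma'=-\sigma$, and $\theta\bmod\pi$ lies in $[0,|\phi|)$. Hence $\sigma\cos\theta>\cos\phi$, and (14) gives $r'>r+2$. This proves (15).

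On $[0,\pi/2]$ we have
$$\phi\le\sin\phi+1-\cos\phi, \tag{16}$$
because $\cos\phi+\sin\phi\ge1$ there. For $\phi>0$, (15) and (16) give
$$\rho_k-c\le(\rho_l-c)\cos\phi+c\sin\phi .$$
As $\rho_k>2c$, this forces $\rho_l>c$, and we can apply the Cauchy–Schwarz inequality to the right side. For $\phi\le0$, (15) gives $\rho_l>\rho_k$. Every move therefore satisfies
$$\rho_l>c,\qquad(\rho_k-c)^2\le(\rho_l-c)^2+c^2. \tag{17}$$

*Step 3: No loop of moves stays far out.* Let $\rho_*=2\ell/\pi^2+1.6$, which exceeds $2$ since $\ell\ge2$. Suppose that moves form a loop on which $\rho_k>\rho_*$ throughout. Its angles sum to $2\pi n$ for an integer $n$. Then $\sum\Delta=4n$, so $n\ge1$ by (15). Also by (15),
$$\Sigma:=\sum_{\phi>0}(1-\cos\phi)\le4n/\rho_* .$$
The loop has at most $\ell$ moves, and $\sin^2\phi\le2(1-\cos\phi)$. Hence (16) gives
$$2\pi n\le\sum_{\phi>0}\phi\le\sqrt{2\ell\Sigma}+\Sigma\le n\sqrt{8\ell/\rho_*}+4n/\rho_* .$$
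Thus $1-c/\rho_*\le\sqrt{2\ell/(\pi^2\rho_*)}$. Squaring gives $\rho_*\le2\ell/\pi^2+2c$, which is false because $2c<1.6$.

*Step 4: The walk.* Start at any $k$ with $\rho_k>\rho_*$ and make moves until $\rho\le\rho_*$. By Step 3 no compartment repeats, so the walk ends after fewer than $d$ moves. By (17),
$$\rho_k\le c+\sqrt{(\rho_*-c)^2+c^2d}\le R+1.6 .$$
The same bound is immediate if $\rho_k\le\rho_*$. Now (13) gives $|u_k|^2\le(R+2.82)^2+1\le(R+3)^2$. The case $u_k\in[-1,1]$ is trivial, so (9) holds.

Under the hypothesis of Theorem 3(i), $|\sum_jS_ju_j|<1$ on the imaginary axis. This function is analytic in $\operatorname{Re}s\ge0$ and vanishes at infinity, so the inequality holds throughout that half-plane. Lemma 4 and the linearization principle complete the proof. ∎

### C. Proofs of Theorem 3(ii) and the sharpness in Theorem 5

Fix $\nu>0$ with $\Gamma:=\sum_j|S_j(\mathrm i\nu)|>0$. Implied constants are absolute in Steps 1–3 and depend only on $g$ in Steps 4 and 5.

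*Step 1: Angles.* Let $N$ be the largest even integer not exceeding $d-\ell-1$, with $N=0$ if $d=\ell$. For integers $k\le N$ define
$$r_k=c\cot\frac\pi\ell,\quad\phi_k=\frac{2\pi}\ell\quad(k\le0);\qquad r_k=\sqrt{r_0^2+c^2k},\quad\phi_k=\arcsin\frac c{r_k}\quad(k\ge1).$$
Then $0<\phi_k\le\pi/3$, $\;c/r_k\le\phi_k\le2c/r_k$, and
$$r_k=r_{k-1}\cos\phi_k+c\sin\phi_k. \tag{18}$$
Moreover $R^2-r_N^2=O(\ell)=O(R)$, so $r_N=R+O(1)$.

Let $\Theta_0=0$ and $\Theta_k-\Theta_{k-1}=\phi_k$. For a real phase $\psi$ define
$$f_k^\psi=-\frac1{\phi_k}\int_{\Theta_{k-1}}^{\Theta_k}\sigma(t-\psi)\,\mathrm dt\ \in[-1,1].$$
For $k\le0$ this sequence is $\ell$-periodic, with sum zero over a period.

*Step 2: A recurrence.* Let $u_k$ be the unique solution, $\ell$-periodic for $k\le0$, of
$$u_{k-1}-u_k=\mathrm i\tan\phi_k\,(u_k-f_k^\psi). \tag{19}$$
We claim that
$$u_k=r_ke^{\mathrm i(\psi-\Theta_k)}+O(1). \tag{20}$$
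By shifting all $\Theta_k$ we may take $\psi=0$. Then $v_k=e^{\mathrm i\Theta_k}u_k$ satisfies
$$v_k=v_{k-1}\cos\phi_k+\mathrm ie^{\mathrm i\Theta_{k-1}}f_k^0\sin\phi_k .$$
The function $X(\Theta)=\int_0^\Theta(-\mathrm ie^{\mathrm it}\sigma(t)-c)\,\mathrm dt$ is $\pi$-periodic and hence bounded. The last term in the recurrence equals
$$X(\Theta_k)-X(\Theta_{k-1})+c\sin\phi_k+O(\phi_k^2).$$
By (18), $E_k=v_k-r_k-X(\Theta_k)$ therefore obeys
$$|E_k|\le|E_{k-1}|\cos\phi_k+C(1-\cos\phi_k)$$
for an absolute constant $C$. Taking the maximum over a period gives $|E_k|\le C$ for $k\le0$, and induction extends this to $k\le N$. This proves (20).

*Step 3: The layout.* Take compartments $-\ell<k\le N$, with nodes at even indices and edges at odd indices. Water passes from $k$ to $k-1$, where $-\ell$ is identified with $0$. This gives a loop, which carries unit flow, and a tail feeding it.

To conserve mass, add a return edge from node $2n-2$ to node $2n$ for $1\le n\le N/2$. This edge and edge $2n-1$ both carry flow $\mu^n$, where $\mu>0$ is small. Give the return edge volume $\mu^n$ and set $f^\psi=0$ on it. Give the numbered compartments volumes $V_k=q_k\tan(\phi_k)/\nu$.

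All loops have length $\ell$ or $4$. There are $(\ell+N)/2$ nodes, so a path has length at most $\ell+N+1$, and at most $\ell$ if $N=0$. In both cases the length is at most $d$.

Take $s=\mathrm i\nu$ and $\delta=f^\psi$ in (8), and divide by $q_k$. As $\mu\to0$, the equations of the numbered compartments converge to (19). The limiting system, including the return edges, is strictly diagonally dominant, so the solutions converge as well.

The volume-weighted mean $\bar f$ of $f^\psi$ tends to zero. Replace $f^\psi$ by $(f^\psi-\bar f\mathbf 1)/(1+|\bar f|)$, which is an error of norm at most one. For small $\mu$, its response $u^\psi$ still satisfies (20), for both $\psi=0$ and $\psi=\pi/2$. Finally, multiply all volumes and flows by a common factor to obtain total volume $\mathcal V$. This leaves (8) unchanged.

Since $|u_N^0|=R+O(1)$, the sharpness statement in Theorem 5 follows.

*Step 4: Placing the sources.* Let $R$ be large in terms of $g$. The indices $k\le N$ with $\Theta_k>\Theta_N-2\pi$ label distinct compartments. There are $O(R)$ of them, because $\phi_k\ge c/r_N$. On these indices we therefore have $r_k=R+O(1)$ and $\phi_k=O(1/R)$.

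Consequently the angles $\Theta_k$ of the odd indices among them leave gaps of size $O(1/R)$ on the circle. We can place the controlled devices on distinct edges $k_j$ such that
$$S_j(\mathrm i\nu)e^{-\mathrm i\Theta_{k_j}}=-|S_j(\mathrm i\nu)|\,(1+O(1/R)).$$
The load, and the pump in Mode 1, go on other edges. For $L^\psi(s)=\sum_jS_j(s)u_{k_j}^\psi(s)$, (20) gives
$$L^\psi(\mathrm i\nu)=-\Gamma\,\big(e^{\mathrm i\psi}R+O(1)\big),\qquad\psi\in\{0,\pi/2\}. \tag{21}$$

*Step 5: An unstable eigenvalue.* By continuity, (21) also holds with $\mathrm i\nu$ replaced by some nearby $s_0$ with $\operatorname{Re}s_0>0$. For real $\alpha_1,\alpha_2$, the equation
$$\alpha_1L^0(s_0)+\alpha_2L^{\pi/2}(s_0)=-1$$
is a real $2\times2$ system with matrix $RI+O(1)$ and right side $(1/\Gamma,0)^T$. For a suitable $C_g$ and $R>C_g$, it has a solution with
$$|\alpha_1|+|\alpha_2|\le\frac1{\Gamma(R-C_g)} .$$
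By Lemma 4, the error $\delta=\alpha_1f^0+\alpha_2f^{\pi/2}$ makes $s_0$ an eigenvalue. The constant $C_g$ does not depend on $\nu$, so we may choose $\nu$ with $\Gamma$ arbitrarily close to $\gamma$. ∎

### D. Proof of Theorem 8

We first show that every compartment $k$, with $b=V_k/\mathcal V$, satisfies
$$|u_k(\mathrm i\nu)|\le\|\delta\|_\infty/b^2,\qquad\nu>0. \tag{22}$$
Let $\xi=(\mathrm i\nu V+A_h)^{-1}e_k$. Since $\mathrm i\nu\mathbf 1^TV\xi=1$,
$$u_k=\frac{\delta^TV\xi}{\mathbf 1^TV\xi}.$$
For $l\ne k$ we have $(\mathrm i\nu V_l+q_l)\xi_l=\sum_jq_{jl}\xi_j$, so the largest modulus in $\xi$ occurs at $k$. Rescale $\xi$ so that $\xi_k=1$. The numerator then has modulus at most $\mathcal V\|\delta\|_\infty$.

To bound the denominator, let $G$ be $A_hV^{-1}$ with row and column $k$ removed, and let $y=(q_{kl})_{l\ne k}$. Then $(V_l\xi_l)_{l\ne k}=(\mathrm i\nu I+G)^{-1}y$. The matrix $e^{-Gt}$ is nonnegative and decays exponentially, and $\mathbf 1^TG\ge0$. Hence $a(t)=\mathbf 1^Te^{-Gt}y$ is nonnegative and nonincreasing. Its integral is $\mathcal V-V_k$, because $A_h\mathbf 1=0$. Integration by parts gives
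$$\mathbf 1^TV\xi=V_k+\int_0^\infty\frac{1-e^{-\mathrm i\nu t}}{\mathrm i\nu t}\,\big(-t\,a'(t)\big)\,\mathrm dt,$$
where $-ta'(t)\ge0$ also has integral $\mathcal V-V_k$.

Put $\kappa=2\arctan b\le\pi/2$. For $x>0$,
$$\operatorname{Re}\Big[\mathrm ie^{-\mathrm i\kappa}\,\frac{1-e^{-\mathrm ix}}{\mathrm ix}\Big]=\frac{\cos\kappa-\cos(x+\kappa)}x\ge-\frac{1-\cos\kappa}\pi,$$
since the middle expression is nonnegative for $x\le\pi$. Therefore
$$\frac{|\mathbf 1^TV\xi|}{\mathcal V}\ge b\sin\kappa-(1-b)\frac{1-\cos\kappa}\pi=\frac{2b^2}{1+b^2}\Big(1-\frac{1-b}\pi\Big)\ge b^2 .$$
The last inequality is equivalent to $(1-b)(1+b-2/\pi)\ge0$. This proves (22).

If edge $j$ discharges into $k$, then (8) gives $u_j=(u_k+\mathrm ix\delta_j)/(1+\mathrm ix)$ with $x=\nu V_j/q_j$. Hence
$$|u_j|^2\le|u_k|^2+\delta_j^2\le(1+\beta^{-4})\|\delta\|_\infty^2 .$$
Stability under (10) follows as at the end of Appendix B.

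For the converse, let $\beta\le1/6$ and use the construction of Appendix C without a tail. Take $\phi_0=2\pi\beta$ at the tank, divide the remaining angle equally among the other $\ell-1$ compartments, and put the source on the edge entering the tank. As $\ell\to\infty$, the tank fraction tends to
$$\frac{\tan\phi_0}{\tan\phi_0+2\pi-\phi_0}>\beta .$$

Step 2 applies unchanged, with $r_k$ the periodic solution of (18). With $\Pi=\prod_k\cos\phi_k$, iterating (18) over one period gives
$$r_k\ge\frac{c\,\Pi\sum_l\sin\phi_l}{1-\Pi}.$$
As $\ell\to\infty$ we have $\Pi\to\cos\phi_0$. Letting then $\beta\to0$, the right side is $(2/\pi^2+o(1))\beta^{-2}$. The mean of $f^\psi$ is $o(1)$, because $\sum_k\phi_kf_k^\psi=0$.

Choose $\psi$ so that the leading term of $L^\psi(\mathrm i\nu)$ is negative. Step 5, applied to the phases $\psi$ and $\psi+\pi/2$, gives a destabilizing error of size at most $(\pi^2/2+o(1))\beta^2/\Gamma$. Finally, take $\Gamma$ close to $\gamma$. ∎

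### E. Proof of Proposition 10

By Lemma 4 and (11), instability follows if
$$\Phi_\ell(\zeta)=1-w^\ell+\zeta\sum_jS_j(\zeta/t_c)Y_j(\zeta)$$
has a zero with positive real part. Suppose that $a_\ell\to\infty$, that $a_\ell/\ell\to\lambda<\infty$, and that $a_\ell Y_j\to Y$ locally uniformly for every $j\in\mathcal J$. We have $w^\ell=\exp(-\zeta+\zeta^2/(2\ell)+O(\ell^{-2}))$. Thus, for each integer $n\ge1$ and locally uniformly in $z$,
$$a_\ell\,\Phi_\ell(2\pi\mathrm in+z/a_\ell)\to z-z_n,\qquad z_n=-2\pi^2n^2\lambda-2\pi\mathrm in\,S(2\pi\mathrm in/t_c)\,Y(2\pi\mathrm in).$$
By Hurwitz's theorem, if $\operatorname{Re}z_n>0$ for some $n$, the equilibrium is unstable for all large $\ell$.

In (i), $\delta_k=-1$ at the omitted compartments and $\delta_k=4/(\ell-4)$ elsewhere. With $a_\ell=\ell$,
$$Y(\zeta)=-4e^{-\zeta/4}+4\int_0^1e^{-\zeta x}\,\mathrm dx .$$
Hence $Y(2\pi\mathrm i)=4\mathrm i$ and $z_1=8\pi S(2\pi\mathrm i/t_c)-2\pi^2$, which has positive real part by hypothesis.

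In (ii), take $a_\ell=\sqrt\ell$, so that $\lambda=0$. By Donsker's theorem [15], the process $\ell^{-1/2}\sum_{k<\ell x}\delta_k$ on $[0,1]$ converges in law to a nonzero multiple $Z$ of a Brownian bridge. By Skorokhod's representation theorem [15], we may assume that the convergence is almost sure and uniform. Summation by parts then gives
$$Y(\zeta)=\int_0^1e^{-\zeta x}\,\mathrm dZ(x).$$
The limit is the same for every $j\in\mathcal J$, since the index shifts are bounded.

The values $Y(2\pi\mathrm in)$, $n\ge1$, are independent, nondegenerate, rotation-invariant complex Gaussians. The rational function $S$ has finitely many zeros. So, for all but finitely many $n$, the events $\operatorname{Re}z_n>0$ are independent and have probability $1/2$. Almost surely one of them occurs, and the probability of instability therefore tends to one. ∎
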